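# Finite-Difference Penalties Erase Rare Transitions: Exact Limits on Lattices of Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient penalized latent dynamics (GPLD) is derived from a tabular estimator that adds a Dirichlet energy of the transition probabilities to the negative log-likelihood. Its bias and planning rates have been established for a linear approximation. We show that they do not extend to the estimator itself when counts are sparse, and we identify its limit. States lie on a periodic lattice of dimension $d\ge3$ and receive equally many independent draws. For an explicit range of coefficients $\lambda$, under smoothness, sample-size and normalization conditions, the estimated rows approach a nonnegative garrote of the true rows, with a threshold of order $\lambda^{-1/2}$. Even when all states have the same law, a successor of probability $0.01$ can receive probability $1-o(1)$. For slowly varying rows with many comparable entries, penalizing the $\alpha$-th power of the probabilities, $0<\alpha<1$, returns the true law at temperature $1-\alpha$ over a polynomial range of coefficients. Finally, we construct a smooth one-step control problem on which the linear approximation has vanishing regret, while the exact estimator has constant regret for every deterministic coefficient.

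## 1 Introduction

When a state has been visited only a few times, its transition law must be learned mostly from other states. GPLD does this by penalizing differences between neighboring rows of the transition matrix (Sonigra & Kumar, 2026; Anonymous, 2027). Anonymous (2027, Appendices D and E) analyzes the penalty by replacing the likelihood with a quadratic. The estimator then becomes a linear smoother, which is unbiased when all rows agree. That paper certifies the approximation when the estimate stays on the observed support, and notes that the sparse regime is not covered.

We ask how far that analysis can be extended. The obstacle is that the log-likelihood pulls on an observed entry with a force inversely proportional to its probability. A rare successor can therefore be fitted by a narrow spike wherever it was seen, while its probability elsewhere is given to commoner successors. We compute this effect to leading order.

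**Contributions.** We prove three results on periodic lattices with $d\ge3$.

1. **An explicit limit for the exact estimator** (Section 2). Laplacian learning is known to form spikes when labels are scarce (Nadler et al., 2009; Calder et al., 2020). We show that spikes bias the likelihood estimator even when every state has data. Theorem 1 bounds its distance from an explicit thresholding of the true law, for arbitrary transition rows and at finite sample size.
2. **A temperature law** (Section 3). Anonymous (2027, Section 4.3) observes that a probability penalty could be lowered by sharpening the rows, and tests this empirically. For slowly varying rows with comparable entries, Theorem 2 determines the sharpening under each power penalty in a range of coefficients. Proposition 1 shows that a logit penalty of constant strength causes none in the limit.
3. **A planning lower bound for every deterministic coefficient** (Section 4). On a lattice of side $m$, we give a one-step problem with $J$ equivalent failure states. The exact estimator can be tuned to plan well when $J\ll m$ and cannot when $J\gg m$. The linear smoother plans well for every $J$.

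Earlier work is reviewed in Appendix A.

## 2 The Limit of the Penalized Estimator

**Setting.** Appendix B contains the proofs for this section and the next. Let $\mathcal S=(\mathbb Z/m\mathbb Z)^d$ with $d\ge3$, and put $n=m^d$. Fix a radius $\epsilon\ge1$ and take $m>2\epsilon$. As in GPLD, states at distance $0<|s-k|\le\epsilon$ are joined with weight $W_{sk}=|s-k|^{-2}$. Let $L$ be the graph Laplacian and $L^+$ its pseudoinverse. The number
$$G:=(L^+)_{ss}$$
does not depend on $s$, and is bounded above and away from zero uniformly in $m$.

Fix an action with $K\ge2$ possible successors and true rows $p_s$. The counts $c_s\sim\mathrm{Multinomial}(N,p_s)$ are independent across states, and $T=nN$. For $n\times K$ matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius product, and powers, quotients and logarithms act entrywise. Write
$$\mathcal E(u)=\langle u,Lu\rangle=\sum_{\{s,k\}}W_{sk}\|u_s-u_k\|_2^2 .$$
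For $\lambda>0$ and $\alpha\in(0,1]$, let $\widehat P$ be any measurable choice of global minimizer of
$$-\langle c,\log Q\rangle+\frac{\lambda}{\alpha}\,\mathcal E(Q^\alpha)\tag{1}$$
over row-stochastic $Q$. The case $\alpha=1$ is the tabular GPLD estimator, equation (11) of Anonymous (2027). Constants $C$ depend only on $d$ and $\epsilon$ unless stated otherwise.

**The limit map.** Define
$$t=\sqrt{\frac{G}{2\lambda}},\qquad \tau=t^{1/\alpha},\qquad h(x)=\frac{x^{1-\alpha}}2\Big(x^\alpha+\sqrt{x^{2\alpha}+4t^2}\Big),$$
with $x^0=1$. Let $\phi$ be the inverse of the increasing function $h$, extended by zero on $[0,h(0)]$. The *limit row* $b_s$ is
$$b_{sj}=\phi(p_{sj}/\eta_s),\qquad\text{with }\eta_s\in(0,1]\text{ fixed by }\sum_jb_{sj}=1.\tag{2}$$
For $\alpha=1$,
$$\phi(y)=\Big(y-\frac{\tau^2}{y}\Big)_+ .$$
This is the nonnegative garrote of Breiman (1995). Here it acts on the true probabilities, and it removes every successor with $p_{sj}\le\eta_s\tau$.

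**Theorem 1 (Garrote limit).** *Let $\alpha=1$. For all transition rows and all $N$, $K$ and $\lambda$,*
$$\mathbb E\,\frac1n\sum_s\eta_s\|\widehat P_s-b_s\|_1\le C\sqrt\delta,\qquad \delta:=(N\tau)^{1/3}+\sqrt{\frac{\log K}{T\tau}}+\frac{\lambda\,\mathcal E(b)}{T}.$$

The following lemma controls the quantities in this bound.

**Lemma 1.** *Let $\alpha=1$. For all states $s,k$ and every set $I$ of successors,*
$$\eta_s\ge\frac{p_s(I)}{1+|I|\tau},\qquad \|b_s-p_s\|_1\le2\tau\,|\mathrm{supp}\,p_s|,\qquad \|b_s-b_k\|_1\le\frac{4\|p_s-p_k\|_1}{\max(\eta_s,\eta_k)} .$$

Suppose that neighboring rows differ by $O(1/m)$ in $\ell_1$ and that $\eta_s$ is bounded below. The latter holds if some $O(1/\tau)$ successors carry constant probability. Then $\widehat P$ approaches $b$ whenever $N^2\ll\lambda\ll Nm^2$ and $T\tau\gg\log K$. The limit does not depend on $N$.

**Two examples with identical rows.** Take $N=1$, $K\to\infty$ and $n\gg K\log K$. The linear smoother has zero bias in both examples.

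First, give one successor a fixed probability $q>0$ and spread the rest evenly. If $1\ll\lambda\ll K^2$, then $\tau\to0$ and $K\tau\to\infty$. Eventually $\eta_s\ge q/2$, so every other successor is below the threshold. The average estimated probability of the first successor tends to $1$, even if $q=0.01$.

Second, fix $\beta\in(0,1)$. Give half the successors probability $(1+\beta)/K$ and the other half $(1-\beta)/K$. At $K\tau=1/\beta$, the limit is uniform on the first half, because
$$\frac{1-\beta}{1+\beta}\,h(2/K)\le\frac{(1-\beta)(1+2\beta)}{1+\beta}\,\tau\le\tau .$$
For small $\beta$, almost half of the true probability is erased.

## 3 Probabilities, Powers and Logits

Since $h(x)/x$ decreases, the ratio $b_{sj}/p_{sj}$ is nondecreasing in $p_{sj}$ within each row. Every power penalty therefore moves mass toward likelier successors. For example, the Hellinger penalty $\alpha=1/2$ has $\phi(y)=y^2/(y+\tau)$.

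**Assumption 1 (Comparable successors).** For all $s$ and $j$, $1/M\le Kp_{sj}\le M$. For all neighbors $s,k$ and all $j$, $|\log(p_{sj}/p_{kj})|\le\Delta$.

**Theorem 2 (Temperature law).** *Let $0<\alpha<1$, let Assumption 1 hold, and suppose $1/M\le K\tau\le K^{1/10}$. With $C$ depending also on $\alpha$, $M$ and $N$,*
$$\mathbb E\,\frac1n\sum_s\|\widehat P_s-b_s\|_1^2\le C\Big(K^{-\alpha/40}+K\Delta^2+\sqrt{\frac{K\log K}{T}}\Big),$$
*and for every $s$,*
$$\Bigg\|\,b_s-\frac{p_s^{1/(1-\alpha)}}{\sum_jp_{sj}^{1/(1-\alpha)}}\Bigg\|_1\le C(K\tau)^{-\alpha}.$$

Suppose $K\to\infty$, $K\Delta^2\to0$ and $T\gg K\log K$. Throughout the range $K^{9\alpha/5}\ll\lambda\ll K^{2\alpha}$, the estimator returns the true law at temperature $1-\alpha$. This temperature does not depend on the coefficient, the dimension or the neighborhood radius. The theorem does not require (1) to be convex.

Logits correspond to the endpoint $\alpha=0$. For rows with entries of order $1/K$, the penalty in (1) is comparable to $\lambda K^{-2\alpha}\mathcal E(\log Q)$. The distorting regime $K\tau\asymp1$ thus corresponds to a logit coefficient of order one. At that strength the logit estimator is consistent under the same asymptotic conditions.

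**Proposition 1 (Logits).** *Let Assumption 1 hold and let $\lambda\ge1/M$. Suppose the logits $\widehat\ell$ bring $-\langle c,\log\mathrm{softmax}(\ell)\rangle+\lambda\mathcal E(\ell)$ within $1$ of its infimum. With $C$ depending also on $M$ and $N$,*
$$\mathbb E\,\frac1n\sum_s\|\mathrm{softmax}(\widehat\ell_s)-p_s\|_1^2\le C\Big(\frac1{\sqrt{\log K}}+\lambda K\Delta^2+\sqrt{\frac{K\log K}{T}}\Big).$$

## 4 Consequences for Planning

A larger coefficient lowers the threshold, but it also flattens real variation between states. The next example leaves no good choice.

**The control problem.** The successor set is $\mathcal S$. It contains a goal $g$ with reward $1$, a refuge with reward $3/8$, and $J$ failure states, where $1\le J\le n-2$. All states other than the goal and the refuge have reward $0$. The agent starts at a uniform state, takes one action and collects the reward of the successor.

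The safe action leads to the refuge. The risky action leads to the goal with probability
$$q_s=\tfrac12+\tfrac14\cos(2\pi s_1/m),$$
and otherwise to a uniform failure state. The optimal policy takes the risk when $q_s>3/8$, whatever the value of $J$.

One transition is observed for each state and action. The planner fits each action's rows and acts greedily. Let $\mathrm{Reg}_m(\lambda)$ be its expected loss of reward against the optimal policy when it uses (1) with $\alpha=1$.

**Theorem 3 (Planning threshold).** *Let $m\to\infty$ and $J=J_m$.*

1. *If $J/m\to\infty$, then $\liminf_m\inf_{\lambda\ge0}\mathrm{Reg}_m(\lambda)>0$. For every deterministic sequence $\lambda_m\to\infty$, the fraction of states at which the planner takes the risk tends to $1$ in probability.*
2. *If $J/m\to0$, then $\mathrm{Reg}_m(Jm)\to0$.*
3. *For every $J$, planning from the linear smoother $(I+mL)^{-1}c$ has expected regret $O(m^{-1/2})$.*

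Appendix C gives the proof. Regret is at most the mean error in the estimated value of the risky action. In the first case, that error therefore stays bounded below at every coefficient. This is the value-target error of Anonymous (2027, Proposition 1 and Corollary 1), so its decay for the smoother has no general counterpart for the exact estimator. Splitting one failure state into many equivalent copies is enough to separate the two.

## 5 Scope and Limitations

The results concern the tabular estimator with equal visit counts, independent draws and a fixed neighborhood radius. They do not cover $d\le2$, which includes the circle used in the GPLD tabular experiment. They make no prediction about DreamerV3's neural posterior, whose measured entropy rises under the penalty. They do not contradict the theorems proved for the linear smoother.

We do not claim that the error exponents or the range of coefficients in Theorem 2 are optimal. In Theorem 3 the coefficient may depend on the true dynamics, but not on the sample.

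## 6 Conclusion

In the sparse lattice regimes studied here, a Dirichlet penalty combined with the log-likelihood changes the law being estimated. A probability penalty thresholds it, and a power penalty lowers its temperature. This bias is absent from the linear approximation, and it can prevent consistent planning at every deterministic coefficient.

## A Extended related work

**Penalized likelihood on graphs.** The estimator with $\alpha=1$ is also one of the stratified models of Tuck et al. (2019), who study its computation. The closest statistical analysis is that of Anonymous (2027). Green et al. (2021) give risk bounds for Laplacian smoothing with squared loss. Sadhanala et al. (2022) treat exponential families on lattices, using $\ell_1$ penalties either on natural parameters with likelihood loss or on means with squared loss. Square-root roughness penalties go back to Good & Gaskins (1971), and Simonoff (1983) studies penalized likelihood for sparse tables. We know of no earlier derivation of the limit (2) or the temperature law.

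**Spikes and homogenization.** Nadler et al. (2009) identified spikes in Laplacian learning, and Calder et al. (2020) determined the labeling rate at which they appear. In our setting, each rare successor creates a sparse labeling problem, and normalization couples these problems. Adding a local corrector at each point source follows the idea of Cioranescu & Murat (1982).

**Overconfidence.** The first relation in (4) below is a proximal step for the log-loss. Proximal steps also describe an observation's influence on its own fit in high-dimensional regression (El Karoui et al., 2013; Sur & Candès, 2019). Bai et al. (2021) use that theory to prove overconfidence of binary logistic regression. Those results concern linear predictors with random designs, and our proofs do not use them.

## B Proofs and derivations

We write the objective as three nonnegative terms plus a small remainder, then construct a feasible point at which all three are small. Unindexed sums run over $(s,j)$, and likelihood terms with zero count are omitted.

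### B.1 The lattice and the limit map

The eigenvalues of $L$ are indexed by frequencies $\nu$ with $|\nu_i|\le m/2$. Comparison with the nearest-neighbor Laplacian gives $16|\nu|^2/m^2\le\omega_\nu\le C$. Hence the number of eigenvalues in $(0,x]$ is at most $n\min(1,x^{d/2})\le nx^{3/2}$. It follows that $1/C\le G\le C$ and that, for $\kappa>0$,
$$\frac1n\sum_{\nu\ne0}\frac{\kappa}{\omega_\nu(\omega_\nu+\kappa)}\le\frac32\int_0^\infty\frac{\kappa\,dx}{\sqrt x\,(x+\kappa)}\le C\sqrt\kappa .\tag{3}$$
The resolvent $R=(L+\kappa I)^{-1}$ has nonnegative entries and row sums $1/\kappa$. By (3),
$$-C\sqrt\kappa\le R_{ss}-G\le\frac1{n\kappa}.$$

The function $\eta\mapsto\sum_j\phi(p_{sj}/\eta)$ is continuous, strictly decreasing where positive, and unbounded as $\eta\to0$. It is at most $1$ at $\eta=1$, because $\phi(y)\le y$. Thus (2) is well defined.

Put $a=\frac12\big(b^\alpha+\sqrt{b^{2\alpha}+4t^2}\big)$, which will be the height of a spike. Then
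$$a=b^\alpha+t^2/a,\qquad t\le a\le t+b^\alpha,\qquad p_{sj}/a_{sj}=\eta_sb_{sj}^{1-\alpha}.\tag{4}$$
The last equality has one exception: if $\alpha=1$ and $b_{sj}=0$, it becomes $p_{sj}/a_{sj}\le\eta_s$. In all cases, $\sum_j(p_{sj}/a_{sj})b_{sj}^\alpha=\eta_s$.

*Proof of Lemma 1.* Since $\phi(y)\ge y-\tau$, we have $p_{sj}\le p_{sj}/\eta_s\le b_{sj}+\tau$. Summing over $I$ gives the first claim. The second follows from $\|b_s-p_s\|_1=2\sum_j(p_{sj}-b_{sj})_+$.

For the third, suppose $\eta_s\ge\eta_k$ and put $b'=\phi(p_k/\eta_s)$. The map $\phi$ is $2$-Lipschitz, so $\|b_s-b'\|_1\le2\|p_s-p_k\|_1/\eta_s$. Also $b'\le b_k$ entrywise, so $\|b_k-b'\|_1=1-\sum_jb'_j\le\|b_s-b'\|_1$. □

### B.2 An exact decomposition

With $u=Q^\alpha$, $\alpha$ times the objective (1) is
$$H(u)=-\langle c,\log u\rangle+\lambda\mathcal E(u).$$
Call $u$ *feasible* if $u\ge0$ and $\sum_ju_{sj}^{1/\alpha}=1$ for every $s$. Write $\widehat u=\widehat P^\alpha$ and
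$$\xi=\frac{c-Np}{a},\qquad v=\frac{L^+\xi}{2\lambda},\qquad \mu=\max_{s,j}\frac{p_{sj}}{a_{sj}}.$$
Let $\bar\xi$ be obtained by replacing column $j$ of $\xi$ by its mean $\bar\xi_j$, so that $2\lambda Lv=\xi-\bar\xi$. Put $\zeta=K^{1-\alpha}\max_j|\bar\xi_j|/N$.

With $\psi(x)=x-1-\log x\ge0$, define $\Gamma=A+B+D$, where
$$A(u)=\sum c\,\psi(u/a),\qquad B(u)=N\langle p/a,\,b^\alpha-u\rangle,\qquad D(u)=\lambda\mathcal E(u-v).$$

**Lemma 2 (Decomposition).** *For feasible $u=Q^\alpha$,*
$$B(u)=N\sum(\eta_s-p_{sj}/a_{sj})\,u_{sj}\ge0\qquad(\alpha=1),\tag{5}$$
$$B(u)\ge\frac{\min(\alpha,1-\alpha)}4\,N\sum_s\eta_s\|Q_s-b_s\|_1^2\qquad(\alpha<1).\tag{6}$$
*For every feasible $u^0$, we have $\Gamma(\widehat u)\le\Gamma(u^0)+2T\zeta$.*

*Proof.* Equation (5) follows from (4) and the unit row sums. For $\alpha<1$, row $s$ contributes to $B(u)$ the amount
$$N\eta_s\sum_j\big[(1-\alpha)b_{sj}+\alpha Q_{sj}-b_{sj}^{1-\alpha}Q_{sj}^\alpha\big].$$
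Each bracket is at least $\min(\alpha,1-\alpha)(\sqrt{b_{sj}}-\sqrt{Q_{sj}})^2$. For $\alpha\le1/2$ this is the AM–GM inequality $(1-2\alpha)x+2\alpha\sqrt{xy}\ge x^{1-\alpha}y^\alpha$, and the other case is symmetric. Cauchy–Schwarz gives $\|Q_s-b_s\|_1\le2\|\sqrt{Q_s}-\sqrt{b_s}\|_2$, which proves (6).

Expanding the square gives
$$\lambda\mathcal E(u)=D(u)+\langle\xi-\bar\xi,u\rangle-\lambda\mathcal E(v).$$
Substituting the definition of $\xi$, we obtain
$$H(u)=\Gamma(u)-\langle\bar\xi,u\rangle+\text{a term independent of }u .$$
Feasible rows have sum at most $K^{1-\alpha}$, so $|\langle\bar\xi,u\rangle|\le T\zeta$. Now use $H(\widehat u)\le H(u^0)$. □

**Noise bounds.** The rows of $\xi$ are independent and centered, and $\sum\mathrm{Var}\,\xi_{sj}\le T/t^2$. Hence, for every translation-invariant positive semidefinite matrix $X$,
$$\mathbb E\langle\xi,X\xi\rangle\le X_{ss}T/t^2.\qquad\text{In particular, }\ \mathbb E\,\lambda\mathcal E(v)\le T/2.\tag{7}$$

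We also use Bernstein's maximal inequality (Boucheron et al., 2013, Chapter 2). Suppose each of $K$ variables is a sum of independent centered terms, bounded in absolute value by $\beta$, with total variance at most $V$. Then their expected maximum absolute value is at most $\sqrt{2V\log2K}+\beta\log2K$. Applied to $n\bar\xi_j$, with $\beta=1/t$ and $V=T\mu/t$, this gives
$$\mathbb E\zeta\le CK^{1-\alpha}\Big(\sqrt{\frac{\mu\log K}{Tt}}+\frac{\log K}{Tt}\Big).\tag{8}$$

### B.3 Nonnegative spikes

The field $v$ has both signs, so we approximate it by a nonnegative one.

**Lemma 3 (Spikes).** *Let $w=R(c/a)/(2\lambda)$ and $r=\sqrt\kappa+(N\mu t+1/n)/\kappa$. Then:*

1. *$w\ge0$ and $\sum_jw_{sj}\le Nt/(G\kappa)$ for every $s$.*
2. *$b_{sj}^\alpha+w_{sj}\ge(1-C\sqrt\kappa)\,a_{sj}$ whenever $c_{sj}\ge1$.*
3. *$\mathbb E\sum c\,|(b^\alpha+w)/a-1|\le CTr$.*
4. *$\mathbb E\,\lambda\mathcal E(w-v)\le CTr$.*

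*Proof.* Part 1 follows from $1/(2\lambda)=t^2/G$, $a\ge t$ and the row sums of $R$.

Put $w'=w-R_{ss}/(2\lambda a)$, which is nonnegative wherever $c\ge1$. By (4),
$$\frac{b^\alpha+w}{a}-1=\frac{w'}a+\Big(\frac{R_{ss}}G-1\Big)\frac{t^2}{a^2}.$$
The last term lies between $-C\sqrt\kappa$ and $C/(n\kappa)$. This proves part 2.

For $k\ne s$ we have $\mathbb E\,c_{sj}c_{kj}=N^2p_{sj}p_{kj}$, and $\mathbb E\,c_{sj}(c_{sj}-1)\le N^2p_{sj}^2$. Since $\|p/a\|_F^2\le n\mu/t$,
$$\mathbb E\langle c/a,w'\rangle\le\frac{N^2}{2\lambda}\langle p/a,R(p/a)\rangle\le\frac{TN\mu t}{G\kappa}.$$
This proves part 3.

Finally, $2\lambda(w-v)=(R-L^+)\xi+NR(p/a)$. Since $\xi$ is centered,
$$4\lambda\,\mathbb E\,\lambda\mathcal E(w-v)=\mathbb E\langle\xi,X\xi\rangle+N^2\langle p/a,RLR(p/a)\rangle,\tag{9}$$
where $X=(R-L^+)L(R-L^+)$. The nonzero eigenvalues of $X$ are $\kappa^2/(\omega_\nu(\omega_\nu+\kappa)^2)$, so $X_{ss}\le C\sqrt\kappa$ by (3). Also $RLR\preceq I/\kappa$. With (7), these bounds give part 4. □

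Below we use two elementary inequalities. First, $\psi(x)\le|x-1|$ for $x\ge1/2$. Second, $\psi(x)\ge(\sqrt x-1)^2$, and therefore $|x-1|\le2\sqrt{\psi(x)}+\psi(x)$.

### B.4 Proof of Theorem 1

Here $t=\tau$ and $\mu\le1$. The left side of the claimed bound is at most $2$, so we may assume that $\delta$ is below a small constant. Then $T\tau\ge1$, that is, $1/n\le N\tau$. Choose $\kappa=(N\tau)^{2/3}$ and put $\gamma=N\tau/(G\kappa)$. The quantities $r$, $\gamma$ and $\mathbb E\zeta$ are all at most $C\delta$.

*Step 1: a feasible point.* Define
$$u^0_{sj}=(1-\gamma)b_{sj}+w_{sj}+\frac1K\Big(\gamma-\sum_iw_{si}\Big).$$
By Lemma 3(1), the last term is nonnegative. Hence $u^0$ is feasible and $u^0\ge(1-\gamma)b$. This gives $\|u_s^0-b_s\|_1\le2\gamma$ and $B(u^0)\le\gamma T$.

At observed entries, Lemma 3(2) gives $u^0\ge a/2$. Moreover,
$$|u^0/a-1|\le|(b+w)/a-1|+\gamma+\gamma/(Ka),$$
and $\mathbb E\sum c/(Ka)\le T$ because $\mu\le1$. Therefore
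$$\mathbb EA(u^0)\le\mathbb E\sum c\,|u^0/a-1|\le CT\delta.\tag{10}$$

Let $\Pi$ subtract from each row its mean. It is an orthogonal projection on rows, so it does not increase $\mathcal E$. Up to a constant matrix,
$$u^0-v=(1-\gamma)b+\Pi(w-v)-(v-\Pi v).$$
Every column of $v-\Pi v$ equals $L^+\sigma/(2\lambda K)$, where $\sigma_s=\sum_j\xi_{sj}$. The $\sigma_s$ are independent and centered, with variance at most $N\sum_jp_{sj}/a_{sj}^2\le NK/\tau$. Hence
$$\mathbb E\,\lambda\mathcal E(v-\Pi v)\le\frac{G}{4\lambda K}\cdot\frac{TK}\tau=\frac{T\tau}2 .$$
Together with Lemma 3(4), this gives $\mathbb ED(u^0)\le CT\delta$. By Lemma 2,
$$\mathbb E\,\Gamma(u^0)+\mathbb E\,\Gamma(\widehat u)\le CT\delta.\tag{11}$$

*Step 2: from observed entries to all entries.* Let $y=|\widehat u-u^0|$ entrywise. Absolute values do not increase energy, so $\lambda\mathcal E(y)\le2D(\widehat u)+2D(u^0)$. By (5) and $y\le\widehat u+u^0$,
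$$N\sum\eta_sy_{sj}\le B(\widehat u)+B(u^0)+N\langle p/a,y\rangle .$$
The definitions of $\xi$ and $v$ give
$$N\langle p/a,y\rangle=\langle c/a,y\rangle-2\lambda\langle v,Ly\rangle-\langle\bar\xi,y\rangle .$$
We bound the three terms separately, using Cauchy–Schwarz for the first two:
$$\langle c/a,y\rangle\le2\sqrt{TA(\widehat u)}+A(\widehat u)+\sum c\,|u^0/a-1|,$$
$$2\lambda|\langle v,Ly\rangle|\le2\sqrt{\lambda\mathcal E(v)\cdot\lambda\mathcal E(y)},\qquad |\langle\bar\xi,y\rangle|\le2T\zeta .$$
By (7), (8), (10) and (11), each has expectation at most $CT\sqrt\delta$. Divide by $T$ and add $\|u^0_s-b_s\|_1\le2\gamma$. □

### B.5 Proof of Theorem 2

*Step 1: the limit rows.* Since $h(x)/x^{1-\alpha}$ increases,
$$|\log\phi(y)-\log\phi(y')|\le\frac{|\log y-\log y'|}{1-\alpha}.\tag{12}$$
The entries of $b_s$ are therefore within a constant factor of each other, so $1/C\le Kb_{sj}\le C$. From (4) and $K\tau\ge1/M$,
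$$1\le a/t\le1+C(K\tau)^{-\alpha}\le C,\qquad \eta_s\ge(K\tau)^{-\alpha}/C,\qquad \mu\le\frac{M}{Kt}.$$
The row $b_s$ is proportional to $(p_s/a_s)^{1/(1-\alpha)}$. The bound on $a/t$ thus proves the second claim of the theorem.

For neighbors $s,k$, monotonicity in (2) gives $|\log(\eta_s/\eta_k)|\le\Delta$. Then (12) gives $|b_{sj}^\alpha-b_{kj}^\alpha|\le CK^{-\alpha}\Delta$, so
$$\lambda\mathcal E(b^\alpha)\le CT(K\tau)^{-2\alpha}K\Delta^2 .$$

*Step 2: a feasible point.* For the first claim we may assume that $K$ is large and $T\ge K\log K$, since its left side is at most $4$. Choose $\kappa=K^{-\alpha/4}$, so that $r\le CK^{-\alpha/8}$. Put
$$\widetilde u=b^\alpha+w,\qquad Z_s=\sum_j\widetilde u_{sj}^{1/\alpha},\qquad u^0_s=Z_s^{-\alpha}\,\widetilde u_s .$$
Then $u^0$ is feasible. Both $\sum_jw_{sj}$ and $\max_j\widetilde u_{sj}$ are at most $Ct/\kappa$. By the mean value theorem and $\tau\le K^{-9/10}$,
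$$0\le Z_s-1\le C(t/\kappa)^{1/\alpha}=C\tau K^{1/4}\le\gamma:=CK^{-13/20}.$$
Thus $(1-\gamma)\widetilde u\le u^0\le\widetilde u$, and $B(u^0)\le\gamma T$.

At observed entries, $u^0\ge a/2$ and $|u^0/a-1|\le|\widetilde u/a-1|+\gamma$. Hence $\mathbb EA(u^0)\le CT(r+\gamma)$. Finally, $\|\widetilde u_s\|_2\le Ct(\sqrt K+1/\kappa)\le Ct\sqrt K$, so
$$\lambda\mathcal E(\widetilde u-u^0)\le CnK\gamma^2\le CTK^{-3/10}.$$
Write $u^0-v=b^\alpha+(w-v)-(\widetilde u-u^0)$ and apply Lemma 3(4). This gives
$$\mathbb E\,\Gamma(u^0)\le CT\big(K^{-\alpha/8}+(K\tau)^{-2\alpha}K\Delta^2\big).$$

*Step 3: conclusion.* By (8), $\mathbb E\zeta\le C(K\tau)^{-\alpha}\sqrt{K\log K/T}$. Lemma 2 and the lower bound on $\eta_s$ give
$$\mathbb E\,\frac1n\sum_s\|\widehat P_s-b_s\|_1^2\le C(K\tau)^\alpha\Big(\frac{\mathbb E\,\Gamma(u^0)}T+\mathbb E\zeta\Big).$$
The claim follows from $1/M\le K\tau\le K^{1/10}$. □

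### B.6 Proof of Proposition 1

Assume again that $T\ge K\log K$. Define $\xi$, $v$ and $w$ as above with $a\equiv1$. For logits $\ell$, put
$$Q=\mathrm{softmax}(\ell),\qquad y=\log(Q/p),\qquad \mathcal K(\ell)=\frac1n\sum_s\mathrm{KL}(p_s\|Q_s).$$
The rows of $\xi$ and $\bar\xi$ now sum to zero, and $\ell-\log p-y$ is constant within each row. Completing the square as in Lemma 2 shows that, up to a term independent of $\ell$, the objective is
$$T\mathcal K(\ell)+\lambda\mathcal E(\ell-v)-\langle\bar\xi,y\rangle .$$

Let $\zeta'=MK\max_j|\bar\xi_j|/N$. Bernstein's maximal inequality gives $\mathbb E\zeta'\le C\sqrt{K\log K/T}$. Since $|y|=-y+2y_+$ and $p\,y_+\le Q$ entrywise,
$$|\langle\bar\xi,y\rangle|\le\zeta'N\langle p,|y|\rangle\le T\zeta'\big(\mathcal K(\ell)+2\big).$$
On the event $\zeta'\le1/2$, every $\ell^0$ therefore satisfies
$$\tfrac12\mathcal K(\widehat\ell)\le\tfrac32\mathcal K(\ell^0)+4\zeta'+\frac{\lambda\mathcal E(\ell^0-v)+1}T .$$

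Take $\ell^0=\log p+w$ with $\kappa=NM/\log K$. Then $\sum_jw_{sj}=N/(2\lambda\kappa)\le\frac12\log K$. Since $w\ge0$,
$$\mathrm{KL}(p_s\|Q_s^0)\le\log\sum_jp_{sj}e^{w_{sj}}\le\frac MK\sum_j(e^{w_{sj}}-1)\le\frac M{\sqrt K}.$$
Identity (9) gives
$$\mathbb E\,\lambda\mathcal E(w-v)\le\frac{CT}\lambda\Big(\sqrt\kappa+\frac1{K\kappa}\Big)\le\frac{CT}{\sqrt{\log K}},$$
and $\mathcal E(\log p)\le CnK\Delta^2$. Apply Pinsker's inequality on the event $\zeta'\le1/2$. Its complement has probability at most $2\mathbb E\zeta'$, and the loss there is at most $4$. □

## C Planning lower bound

We prove Theorem 3. Both estimators recover the safe action exactly, because all its observations agree. Consider the risky action and write $\widehat q_s=\widehat P_{sg}$. The planner takes the risk whenever $\widehat q_s>3/8$. A fraction of states bounded away from zero has $q_s\le5/16$, and taking the risk there costs at least $1/16$.

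**Part 1.** Every sequence $\lambda_m$ has a subsequence in one of the following three cases. It suffices to bound the regret below in the first case, and to show that the planner takes the risk almost everywhere in the other two.

*Case 1: $\lambda\le\lambda_0$ for a constant $\lambda_0>0$.* Let $e_g$ be the point mass at the goal. Put $z_s=\widehat P_s-e_g$ and $\varrho_s=\|z_s\|_2$, so that $\varrho_s\le\sqrt2\,(1-\widehat q_s)$. Suppose the goal was observed at $s$. Moving row $s$ toward $e_g$ cannot decrease the objective, so
$$\frac{1-\widehat q_s}{\widehat q_s}\le2\lambda\sum_kW_{sk}\langle z_k-z_s,z_s\rangle\le2\lambda\varrho_s\sum_kW_{sk}(\varrho_k-\varrho_s).$$
Write $\bar W=\sum_kW_{sk}$. If $\varrho_s>0$, then some neighbor has $\varrho_k\ge\varrho_s+1/(2\sqrt2\,\lambda_0\bar W)$.

Since $\varrho\le\sqrt2$, iterating shows that $\varrho_s=0$ whenever the goal was observed at every state within $\lceil4\lambda_0\bar W\rceil$ edges of $s$. The number of such states is bounded in $m$, and each observes the goal independently with probability at least $1/4$. Hence $\Pr(\widehat q_s=1)$ is bounded below uniformly in $s$ and $m$. The expected regret is therefore bounded below.

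*Case 2: $\lambda\to\infty$ and $\lambda=O(m^2)$.* Then $\tau\to0$ and $m\tau$ is bounded below, so $J\tau\to\infty$. For large $m$, Lemma 1 with $I=\{g\}$ gives $\eta_s\ge1/8$. Every successor other than the goal then has $p_{sj}/\eta_s\le8/J\le\tau$. Thus $b_s=e_g$ for all $s$, and $\mathcal E(b)=0$. Theorem 1, with $K=T=n$, gives
$$\mathbb E\,\frac1n\sum_s(1-\widehat q_s)\to0 .$$

*Case 3: $\lambda/m^2\to\infty$.* Move all rows toward $e_g$ at once. The derivative of the objective along this segment is nonnegative at $\widehat P$, which gives
$$\sum_{s:\,c_{sg}=1}\frac1{\widehat q_s}+2\lambda\mathcal E(\widehat P)\le n .\tag{13}$$
Let $\bar q$ be the mean of $\widehat q$. The spectral gap of $L$ is at least $16/m^2$, so
$$\frac1n\sum_s(\widehat q_s-\bar q)^2\le\frac{m^2}{32\lambda}\to0 .$$
The observed goal frequency $f=n^{-1}\sum_sc_{sg}$ tends to $1/2$ in probability. By Cauchy–Schwarz and (13),
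$$f^2\le\frac1n\sum_sc_{sg}\widehat q_s\le f\bar q+o(1).$$
Hence $\bar q\ge1/2-o_P(1)$. It follows that $\widehat q_s>3/8$ on a fraction of states tending to $1$ in probability.

**Part 2.** With $\lambda=Jm$, we have $\tau\asymp(Jm)^{-1/2}$. Thus $(J+1)\tau\to0$ and $n\tau/\log n\to\infty$. Lemma 1 gives $\eta_s\to1$ and $\|b_s-p_s\|_1\to0$ uniformly in $s$. It also gives $\mathcal E(b)\le Cn/m^2$, so $\lambda\mathcal E(b)/n\le CJ/m\to0$. By Theorem 1, $\mathbb E\,n^{-1}\sum_s\|\widehat P_s-p_s\|_1\to0$, and this quantity bounds the regret.

**Part 3.** The smoother estimates the value of the risky action by $\widetilde q=(I+mL)^{-1}c_{\cdot g}$. The vector $q-\frac12$ is an eigenvector of $L$ with eigenvalue $O(m^{-2})$, so the bias is $O(1/m)$ at every state. The average variance is at most
$$\frac1n\sum_\nu(1+m\omega_\nu)^{-2}\le\frac1n+\frac Gm .$$
The expected regret is therefore at most $\mathbb E\,n^{-1}\sum_s|\widetilde q_s-q_s|=O(m^{-1/2})$. □
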